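# One change of measure locates the edge: a short proof of the BBP transition at initialization in quadratic networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The curvature of a high-dimensional loss at a random point can already reveal the signal hidden in the data. For teacher–student networks with quadratic activations, Annesi, Bocchi and Cammarota used field theory to find when this happens. They obtained a Baik–Ben Arous–Péché (BBP) transition of the Hessian, which may be continuous or discontinuous, and whose threshold has a closed form for very wide students. We give a short, self-contained proof of their formulas for the bulk, its edge, the outliers, the overlap and the threshold. Existing proofs for matrices of this type exclude stray eigenvalues by strong convergence or by comparison with free operators. We replace that step with one Gaussian integral and Markov's inequality.

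## 1 Introduction

A gradient method started at a random point of a non-convex loss first sees only the local geometry. Whether that geometry points towards the signal is a question about a random matrix, the Hessian. With few samples, its lowest eigenvalues stay at the edge of a continuous bulk. With more, some of them detach and their eigenvectors correlate with the signal. This is a BBP transition [1].

Annesi, Bocchi and Cammarota [2] worked out this transition for a student with $p$ quadratic units learning from a teacher with $p^*$ units. They found equations for the bulk, for $pp^*$ degenerate outliers, and for their overlap with the teacher. They concluded that the overlap can jump at the threshold, and that it always does so for very wide students. Their derivation uses replicas and a formal resummation of Feynman diagrams.

The Hessian is a weighted sum of Gaussian rank-one matrices. For scalar weights, rigorous results are available in the study of spectral estimators [3, 4, 5] and of single blocks of neural network Hessians [6, 7]. For $p>1$ the weights are indefinite matrices that do not commute. The hard step is then to show that no stray eigenvalue lies outside the bulk.

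The closest rigorous work is that of Krzakala, Mergny and Piccolo [8], who prove the transition of the extreme eigenvalue for general bounded matrix weights. They study a matrix Dyson equation, compare a linearization with a free operator through the theorem of [9], bound that operator on Fock space, and analyze a Schur complement. Montanari and Saeed [10] give variational formulas for the edge, and take convergence of the spectrum from strong convergence theorems. Both works assume bounded weights, whereas those of [2] are unbounded.

Here we prove the result of [2] without this machinery. The core is a lower bound on the whole Hessian, obtained by evaluating a likelihood ratio at one well-chosen Gaussian vector. Its only spectral input is the global law, which follows from the usual leave-one-out computation.

Several ideas are borrowed. The change of measure is the PAC-Bayesian device used for covariance matrices in [11, 12, 13]. Comparing quenched and annealed integrals to control an extreme eigenvalue comes from large deviation theory [14, 15, 16]. Our contribution is to give the trial vector a truncated resolvent as its covariance, which makes the bound sharp. The treatment of the bulk follows [17, 18], and reading outliers from a spectral measure follows [19]. The mechanism behind smooth edges is described in [20].

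## 2 The model

Fix integers $p,p^*\ge1$ and reals $a,\alpha>0$. The inputs $x^1,\dots,x^M$, with $M=\lfloor\alpha N\rfloor$, have law $\mathcal N(0,I_N/N)$. The student weights $w_1,\dots,w_p$ and the teacher weights $w_1^*,\dots,w_{p^*}^*$ are uniform on the sphere of radius $\sqrt N$. All these vectors are independent.

An input $x$ has pre-activations $b=(w_k\cdot x)_k$ and $u=(w_l^*\cdot x)_l$, and outputs $\hat y=|b|^2/p$ and $y=|u|^2/p^*$. The loss is
$$\mathcal L=\frac12\sum_{\mu=1}^M\frac{(y^\mu-\hat y^\mu)^2}{a+y^\mu}.$$
Its Hessian in the student weights is $(2/p)H$, where
$$H=\sum_{\mu=1}^M T_\mu\otimes x^\mu x^{\mu\top},\qquad T=\frac{\frac2p\,bb^\top+(\hat y-y)I_p}{a+y}.\tag{1}$$
Let $h_1\le h_2\le\cdots$ be the eigenvalues of $H$, with orthonormal eigenvectors $v_i$. Let $P_*$ be the orthogonal projector onto $\mathbb R^p\otimes\operatorname{span}(w_l^*)$. The overlap of $v_i$ with the teacher is $|P_*v_i|$.

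In the limiting formulas, $b$ and $u$ are independent standard Gaussian vectors. A uniformly chosen eigenvalue of $T$ is then
$$t=\frac{r-y}{a+y},\qquad r=\begin{cases}3\hat y&\text{with probability }1/p,\\ \hat y&\text{otherwise.}\end{cases}$$
We have $t>-1$, and the law of $t$ has support $[-1,\infty)$. Put
$$\phi_s(t)=\frac t{1+st},\qquad z(s)=-\frac1s+\alpha\,\mathbb E\phi_s(t),\qquad \Xi(s)=\alpha\,\mathbb E[y\,\phi_s(t)].\tag{2}$$
The functions $z$ and $\Xi$ are analytic on the upper half-plane $\mathbb C_+$ and near $(0,1)$. For $s\in(0,1]$ we have $|\phi_s(t)|\le|r-y|/a$, so we may define
$$A(s)=s^2\,\mathbb E[\phi_s(t)^2],\qquad B(s)=s\,\mathbb E[(1-y)\phi_s(t)],\qquad C(s)=s^2\,\mathbb E[y\,\phi_s(t)^2].$$
Since $\partial_s\phi_s=-\phi_s^2$,
$$s^2z'=1-\alpha A,\qquad s^2\,\Xi'=-\alpha C,\qquad s(\Xi-z)=1-\alpha B.\tag{3}$$

The function $A$ increases strictly from $0$. Set $\alpha_c=1/A(1)$. Let $s_-=1$ if $\alpha\le\alpha_c$, and otherwise let $s_-$ solve $\alpha A(s_-)=1$. On $(0,s_-]$, the function $z$ increases from $-\infty$ to
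$$\lambda_-:=z(s_-),$$
while $\Xi-z$ decreases strictly from $+\infty$. Hence $\Xi=z$ has a root $s_*\in(0,s_-)$ exactly when $\alpha B(s_-)>1$, and that root is unique.

## 3 Results

This section states the results. The proofs are in Appendices A–C.

### 3.1 The BBP Transition

**Theorem 1.** *The following limits hold in probability as $N\to\infty$.*

1. *The empirical spectral distribution of $H$ converges to a probability measure $\rho$. For $\zeta\in\mathbb C_+$, its Stieltjes transform $S(\zeta)=\int(\lambda-\zeta)^{-1}\rho(d\lambda)$ is the unique solution in $\mathbb C_+$ of $z(S)=\zeta$. The left edge of $\rho$ is $\lambda_-$.*

2. *If $\alpha B(s_-)>1$, then $h_1,\dots,h_{pp^*}\to\lambda_*:=z(s_*)<\lambda_-$, and $h_k\to\lambda_-$ for each fixed $k>pp^*$. For $i,j\le pp^*$,*
$$v_i^\top P_*v_j\to m^2\delta_{ij},\qquad m^2=\frac1{1-\Xi'(s_*)/z'(s_*)}=\frac{1-\alpha A(s_*)}{1-\alpha A(s_*)+\alpha C(s_*)}>0.\tag{4}$$

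3. *If $\alpha B(s_-)\le1$, then $h_k\to\lambda_-$ for each fixed $k$. If the inequality is strict, then also $|P_*v_k|\to0$.*

These are the bulk, edge, outlier and overlap equations of [2]. The variables used there are $c=2t/p$ and $g=-ps/2$, and the eigenvalues carry the factor $2/p$.

Call $\alpha$ *informative* if $\alpha B(s_-)>1$. As in [20], the threshold $\alpha_{\rm BBP}$ is the point where outliers first appear, that is, the infimum of the informative ratios.

**Theorem 2.** *We have $0<\alpha_{\rm BBP}<\infty$, and every sufficiently large $\alpha$ is informative. As $\alpha\downarrow\alpha_{\rm BBP}$ through informative values, $\lambda_--\lambda_*\to0$, and one of two cases occurs.*

- ***Continuous transition.*** *If $A(1)\ge B(1)$, then $m\to0$. Here $\alpha_{\rm BBP}\ge\alpha_c$, with equality only if $A(1)=B(1)$.*
- ***Discontinuous transition.*** *If $A(1)<B(1)$, then*
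$$\alpha_{\rm BBP}=\frac{p^*}{2\,\mathbb E[(a+r)^{-1}]}<\alpha_c,\qquad m^2\to m_0^2:=\frac{B(1)-A(1)}{B(1)-A(1)+C(1)}>0.$$

*The shape of the edge also changes at $\alpha_c$. As $\lambda\downarrow\lambda_-$, the density of $\rho$ satisfies, for some $c_0>0$,*
$$\rho(\lambda)\sim c_0\sqrt{\lambda-\lambda_-}\quad(\alpha>\alpha_c),\qquad \log\rho(\lambda)\sim-\frac{p^*a\,(1-\alpha/\alpha_c)}{2(\lambda-\lambda_-)}\quad(\alpha<\alpha_c).$$

**Infinite overparametrization limit.** We now let $p\to\infty$ after $N\to\infty$.

**Theorem 3.** *Fix $a$ and $p^*$. For all large $p$ the transition is discontinuous, and the informative ratios are exactly those above $\alpha_{\rm BBP}$. As $p\to\infty$,*
$$\alpha_{\rm BBP}\to\frac{p^*(a+1)}2,\qquad \alpha_c\to\frac{p^*(a+1)^2}2,\qquad m_0^2\to\frac a{a+1+4/p^*}.$$

Letting $a\to0$ afterwards gives $p^*/2$, the weak recovery threshold discussed in [2].

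### 3.2 The Inequality Behind the Transition

We write $H\succeq K-o_P(1)$ if $\mathbb P(H\succeq K-\delta I)\to1$ for every $\delta>0$.

**Proposition 4.** *For every $s\in(0,s_-)$,*
$$H\succeq z(s)\,(I-P_*)+\Xi(s)\,P_*-o_P(1).\tag{5}$$

As $s$ grows, the first coefficient rises and the second falls. The best bound on $h_1$ is reached where they cross, at $s_*$, or as $s\uparrow s_-$ if they do not cross. These two possibilities are the two phases of Theorem 1.

## 4 Conclusion and Discussion

We have proved the large-$N$ formulas of [2] for all widths $p,p^*$ and all $a>0$.

**The global law determines the extreme eigenvalues.** For a fixed vector $\psi$, the mean of $e^{-\psi^\top H\psi/2}$ given the pre-activations is explicit. After integration over $\psi$, the bulk alone already accounts for this mean on the exponential scale. A direction violating (5) would contribute a further factor exponential in $N$, which Markov's inequality forbids. The argument needs neither commuting weights nor weights bounded above.

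**The student directions create no lower outliers.** The weights $T_\mu$ depend on the inputs through the student directions as well as the teacher directions. The computation in [2] keeps only the second dependence. Step 4 of Appendix A.2 shows that the first does not affect the bottom of the spectrum.

**What is not claimed.** We do not address the simulations or the finite-$N$ conjecture of [2]. That paper also speaks of a single threshold, without an argument that its threshold equation has only one root. Theorem 1 decides the phase at every $\alpha$, but we prove that the informative set is a half-line only for large $p$. The analogous question is left open for general weights in [8], and for some weights several transitions do occur [3].

## References

[1] J. Baik, G. Ben Arous, S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.* 33, 2005.

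[2] B. L. Annesi, D. Bocchi, C. Cammarota, "Overparametrization bends the landscape: BBP transitions at initialization in simple neural networks," arXiv:2510.18435.

[3] Y. M. Lu, G. Li, "Phase transitions of spectral initialization for high-dimensional nonconvex estimation," arXiv:1702.06435.

[4] M. Mondelli, A. Montanari, "Fundamental limits of weak recovery with applications to phase retrieval," *Found. Comput. Math.* 19, 2019.

[5] F. Kovačević, Y. Zhang, M. Mondelli, "Spectral estimators for multi-index models: precise asymptotics and optimal weak recovery," arXiv:2502.01583.

[6] G. Ben Arous, R. Gheissari, J. Huang, A. Jagannath, "Local geometry of high-dimensional mixture models: effective spectral theory and dynamical transitions," arXiv:2502.15655.

[7] A. Montanari, Z. Wang, "Phase transitions for feature learning in neural networks," arXiv:2602.01434.

[8] F. Krzakala, P. Mergny, V. Piccolo, "Spectral phase transitions in Gaussian multi-index models," arXiv:2608.12183.

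[9] A. S. Bandeira, G. Cipolloni, D. Schröder, R. van Handel, "Matrix concentration inequalities and free probability II," arXiv:2406.11453.

[10] A. Montanari, B. Saeed, "Variational formulas for the spectrum of block Wishart matrices," arXiv:2606.27774.

[11] J.-Y. Audibert, O. Catoni, "Robust linear least squares regression," *Ann. Statist.* 39, 2011.

[12] R. I. Oliveira, "The lower tail of random quadratic forms with applications to ordinary least squares," *Probab. Theory Related Fields* 166, 2016.

[13] N. Zhivotovskiy, "Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle," *Electron. J. Probab.* 29, 2024.

[14] A. Guionnet, J. Husson, "Large deviations for the largest eigenvalue of Rademacher matrices," *Ann. Probab.* 48, 2020.

[15] A. Maillard, "Large deviations of extreme eigenvalues of generalized sample covariance matrices," arXiv:2008.09496.

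[16] A. Guionnet, J. Husson, J. Reker, "LDP for the largest eigenvalue of Kronecker random matrices," arXiv:2512.15953.

[17] J. W. Silverstein, Z. D. Bai, "On the empirical distribution of eigenvalues of a class of large dimensional random matrices," *J. Multivariate Anal.* 54, 1995.

[18] J. W. Silverstein, S.-I. Choi, "Analysis of the limiting spectral distribution of large dimensional random matrices," *J. Multivariate Anal.* 54, 1995.

[19] N. Noiry, "Spectral measures of spiked random matrices," *J. Theoret. Probab.* 34, 2021.

[20] D. Bocchi, G. Biroli, C. Cammarota, F. Ricci-Tersenghi, "Discontinuous BBP transitions," arXiv:2604.27992.

[21] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

## A Change of Measure Approach

The only random matrix estimate we quote is the crude bound $\|\sum_\mu x^\mu x^{\mu\top}\|=O_P(1)$ [21, Theorem 4.4.5]. The largest squared pre-activation is $O_P(\log N)$, so this gives $\|H\|=O_P(\log N)$.

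We first make the weights orthogonal. Their Gram matrix divided by $N$ is $\Gamma=I+O_P(N^{-1/2})$. Multiply the matrix whose rows are the $p+p^*$ weights by $\Gamma^{-1/2}$. The gradient of $T$ in $(b,u)$ grows polynomially, so all the $T_\mu$ change by $o_P(1)$, uniformly in $\mu$. Hence $H$ and $P_*$ change by $o_P(1)$ in operator norm. Theorem 1 will follow from Lemmas 5 and 6 and Proposition 4, none of which is affected by such a change.

After a rotation, we may therefore assume that $(b,u)$ consists of the first $p+p^*$ coordinates of $\sqrt N x$. Let $P_0$, $P_*$ and $P_\perp$ project onto $\mathbb R^p$ tensored with the student, teacher and remaining coordinates. Put $X_\mu=I_p\otimes x^\mu$, so that $H=\sum_\mu X_\mu T_\mu X_\mu^\top$. Write $\operatorname{Tr}_N$ for the $p\times p$ matrix of traces of the $N\times N$ blocks.

Define $\Sigma(s)=\alpha N\,\mathbb E[X\phi_s(T)X^\top]$. The matrix $T$ depends only on $b$ and $|u|$, and a rotation of $b$ conjugates it. Therefore
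$$\Sigma(s)=\Sigma_0(s)+\Xi(s)P_*+\big(z(s)+1/s\big)P_\perp,\tag{6}$$
where $\Sigma_0(s)=\alpha\,\mathbb E[\phi_s(T)\otimes bb^\top]$ acts on the range of $P_0$.

### A.1 The Bulk

**Lemma 5.** *For $\zeta\in\mathbb C_+$, the equation $z(S)=\zeta$ has a unique solution $S(\zeta)\in\mathbb C_+$. The functions $S(\zeta)$ and $1/(\Xi(S(\zeta))-\zeta)$ are the Stieltjes transforms of probability measures $\rho$ and $\nu$ with finite second moments. For bounded continuous $f$, in probability,*
$$\frac1N\operatorname{Tr}_Nf(H)\to\Big(\int f\,d\rho\Big)I_p,\qquad \Big\|P_*f(H)P_*-\Big(\int f\,d\nu\Big)P_*\Big\|\to0.\tag{7}$$
*The first limit also holds for continuous $f$ of at most linear growth.*

*Proof.* Let $G=(H-\zeta)^{-1}$, and let $G_\mu$ be the same resolvent with sample $\mu$ removed. Put $Q_\mu=X_\mu^\top G_\mu X_\mu$ and $K_\mu=T_\mu-T_\mu X_\mu^\top GX_\mu T_\mu$. The resolvent identity gives $T_\mu X_\mu^\top G=K_\mu X_\mu^\top G_\mu$, and hence
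$$G-G_\mu=-G_\mu X_\mu K_\mu X_\mu^\top G_\mu,\qquad K_\mu(I+Q_\mu T_\mu)=T_\mu,\qquad I+\zeta G=\sum_\mu X_\mu K_\mu X_\mu^\top G_\mu.\tag{8}$$

Let $e,e'$ be deterministic unit vectors. All bounds below are uniform in them. The resolvents have norm at most $1/\operatorname{Im}\zeta$, and $G_\mu$ is independent of $x^\mu$. So in every $L^q$ with $q<\infty$, the matrix $K_\mu$ is $O(1)$, while $X_\mu^\top e$ and $X_\mu^\top G_\mu e$ are $O(N^{-1/2})$. By (8), $e^\top(G-G_\mu)e'$ is $O(1/N)$ in $L^2$. The Efron–Stein inequality gives
$$\operatorname{Var}(e^\top Ge')\le\sum_\mu\mathbb E|e^\top(G-G_\mu)e'|^2=O(1/N).\tag{9}$$

Applying any $U\in O(p)$ to the student coordinates of all inputs preserves their law and conjugates $\operatorname{Tr}_NG$ by $U$. Thus $N^{-1}\mathbb E\operatorname{Tr}_NG=\sigma_NI_p$ for a scalar $\sigma_N$. Moreover,
$$\mathbb EH^2\preceq(\mathbb EH)^2+M\,\mathbb E[|x|^2T^2\otimes xx^\top]$$
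has bounded norm. The mean spectral distributions are therefore tight, so $\sigma_N$ stays in a compact subset of $\mathbb C_+$.

Given $G_\mu$, the entries of $Q_\mu$ are Gaussian quadratic forms with variance $O(1/N)$, and the mean of $Q_\mu$ is $N^{-1}\operatorname{Tr}_NG_\mu$. With the bounds above, this yields $Q_\mu-\sigma_NI_p\to0$ in $L^2$. Since $|\phi_{\sigma_N}|\le1/\operatorname{Im}\sigma_N$ on $\mathbb R$, the second identity in (8) gives
$$K_\mu-\phi_{\sigma_N}(T_\mu)=K_\mu(\sigma_NI_p-Q_\mu)\phi_{\sigma_N}(T_\mu)\to0\quad\text{in }L^{3/2}.$$
Insert this in the third identity, test against $e,e'$, and take expectations. By Hölder's inequality, each of the $M$ terms changes by $o(1/N)$. Independence of $G_\mu$ and $x^\mu$, together with $\|\mathbb EG_\mu-\mathbb EG\|=O(1/N)$, then gives
$$\big\|(\Sigma(\sigma_N)-\zeta)\,\mathbb EG-I\big\|\to0.\tag{10}$$

By (6), the normalized trace of (10) says that $z(\sigma_N)\to\zeta$. So every limit point of $\sigma_N$ solves $z(s)=\zeta$. Taking imaginary parts shows that any solution in $\mathbb C_+$ has $\alpha\,\mathbb E|s\phi_s(t)|^2<1$. Two distinct solutions would satisfy $\alpha\,\mathbb E[s\phi_s(t)\,s'\phi_{s'}(t)]=1$ by subtraction, contradicting Cauchy–Schwarz. Hence $\sigma_N\to S(\zeta)$.

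By (6), (9) and (10), the teacher block of $G$ tends to $(\Xi(S(\zeta))-\zeta)^{-1}I$. The continuity theorem for Stieltjes transforms and polarization now give (7). The bound on $\mathbb EH^2$ supplies tightness, the second moments, and the extension to linear growth. ∎

**Lemma 6.** *The left edge of $\rho$ is $\lambda_-$. For $s\in(0,s_-)$ we have $S(z(s))=s$ and*
$$\int\log\big(s(\lambda-z(s))\big)\,\rho(d\lambda)=\alpha\,\mathbb E[\log(1+st)-s\phi_s(t)].\tag{11}$$

These facts are known [18, 10], and we include the short argument.

*Proof.* For $s\in(0,s_-)$ we have $z'(s)>0$. The local inverse of $z$ is thus real on the real axis and maps $\mathbb C_+$ into $\mathbb C_+$. By uniqueness it extends $S$. Stieltjes inversion shows that $\rho$ has no mass below $\lambda_-$, and $S(z(s))=s$.

Suppose $\lambda_-\notin\operatorname{supp}\rho$. Then $S$ is analytic at $\lambda_-$ with positive derivative. Its inverse extends $z$ from $\mathbb C_+$ across $s_-$, with real values on the real axis and $z'(s_-)>0$. If $s_-<1$, this contradicts (3). If $s_-=1$, the identity
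$$z(s)=\frac{\alpha-1}s-\frac\alpha{s^2}\,\mathbb E\frac1{t+1/s}\tag{12}$$
and Stieltjes inversion show that $t$ has no mass near $-1$, which is false.

Finally, both sides of (11) tend to $0$ as $s\downarrow0$, and both have derivative $\alpha A(s)/s$. ∎

This proves part 1 of Theorem 1.

### A.2 The Lower Bound

We prove Proposition 4. Fix $s\in(0,s_-)$ and write $z=z(s)$, $\Sigma=\Sigma(s)$ and $P=P_0+P_*$. The rank of $P$ does not depend on $N$. Steps 1–3 show that
$$H\succeq zP_\perp+P\Sigma P-o_P(1).\tag{13}$$

**Step 1: a Gaussian integral.** For a fixed $\psi\in\mathbb R^{pN}$, set
$$Q=\frac1N\operatorname{Tr}_N(P_\perp\psi\psi^\top P_\perp),\qquad \beta_\mu=X_\mu^\top P\psi .$$
Given the pre-activations, the vectors $X_\mu^\top\psi$ are independent with laws $\mathcal N(\beta_\mu,Q)$. Suppose $Q\preceq I$. Since $T_\mu\succ-I$, the conditional mean of $e^{-\psi^\top H\psi/2}$ is finite and equals $e^{-\Lambda(\psi)/2}$, where
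$$\Lambda(\psi)=\sum_\mu\Big[\log\det(I+QT_\mu)+\beta_\mu^\top T_\mu(I+QT_\mu)^{-1}\beta_\mu\Big].$$

Let $\gamma$ be the density of $\mathcal N(0,sP_\perp+NP)$. Now draw $\psi$ from any positive density $q$, which may depend on all the data, and put
$$L=\mathbf 1_{\{Q\preceq I\}}\;e^{(\Lambda(\psi)-\psi^\top H\psi)/2}\;\frac{\gamma(\psi)}{q(\psi)}.$$
The density $q$ cancels in $\mathbb EL$, so Fubini's theorem gives $\mathbb EL\le\int\gamma=1$. By Markov's inequality,
$$\mathbb P(L\le N)\to1.\tag{14}$$

**Step 2: the trial vector.** Let $v$ be a unit eigenvector for the lowest eigenvalue of $H-zP_\perp-P\Sigma P$. For a small fixed $\varepsilon>0$, take
$$\psi=\chi+\sqrt{\varepsilon N}\,v,\qquad \chi\sim\mathcal N(0,R)\text{ given the data},\qquad R=\big(\max(H,\lambda_-)-z\big)^{-1}.$$
The maximum acts on eigenvalues. Whatever outliers $H$ may have,
$$0\prec R\preceq(\lambda_--z)^{-1}I,\qquad R^{-1}\succeq H-z .$$
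Lemmas 5 and 6 give, in probability,
$$\frac1N\operatorname{Tr}_NR\to sI_p,\qquad \frac1N\log\det(R/s)\to-p\alpha\,\mathbb E[\log(1+st)-s\phi_s(t)].\tag{15}$$

Since $\|R\|$ is bounded, the projection of $\chi$ on any unit vector determined by the data is $O_P(1)$. Likewise, the entries of $N^{-1}\operatorname{Tr}_N(\chi\chi^\top)$ have conditional variance $O(1/N)$. Hence
$$P\psi/\sqrt N=\sqrt\varepsilon\,Pv+o_P(1),\qquad Q=sI_p+\varepsilon\operatorname{Tr}_N(P_\perp vv^\top P_\perp)+o_P(1).$$
With probability tending to one, $\Delta:=Q-sI_p$ therefore has norm at most $2\varepsilon$. We work on this event. As $s<1$, it implies $Q\preceq I$ for small $\varepsilon$.

**Step 3: expansion in $\varepsilon$.** Writing out the two Gaussian densities and using $|P_\perp\psi|^2=N\operatorname{tr}Q$, we get $\frac2N\log L=J_1+J_2+o_P(1)$, where
$$J_1=\frac1N\Big[\chi^\top R^{-1}\chi-\psi^\top(H-z)\psi-z|P\psi|^2\Big],$$
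$$J_2=\frac{\Lambda(\psi)}N-\Big(z+\frac1s\Big)\operatorname{tr}Q+\frac1N\log\det(R/s).$$

In $J_1$, the cross term $2\sqrt{\varepsilon/N}\,\chi^\top(H-z)v$ is $o_P(1)$, because $\|H\|=O_P(\log N)$. Since $R^{-1}\succeq H-z$,
$$J_1\ge-\varepsilon\,v^\top(H-zP_\perp)v-o_P(1).$$

For $J_2$, use the factorization $I+QT=(I+\Delta\phi_s(T))(I+sT)$ and the deterministic bound $\|\phi_s(T)\|\le\max\{1/s,1/(1-s)\}$. Uniformly in $T\succ-I$,
$$\log\det(I+QT)=\log\det(I+sT)+\operatorname{tr}(\Delta\phi_s(T))+O(\varepsilon^2),$$
$$T(I+QT)^{-1}=\phi_s(T)+O(\varepsilon).$$
Sum over $\mu$. The law of large numbers in fixed dimension gives $\sum_\mu PX_\mu\phi_s(T_\mu)X_\mu^\top P\to P\Sigma P$ and $\sum_\mu PX_\mu X_\mu^\top P\to\alpha P$. It also applies to the averages of $\log\det(I+sT_\mu)$ and $\phi_s(T_\mu)$. Thus
$$\frac{\Lambda(\psi)}N=p\alpha\,\mathbb E\log(1+st)+\alpha\,\mathbb E\phi_s(t)\operatorname{tr}\Delta+\varepsilon\,v^\top P\Sigma Pv+O(\varepsilon^2)+o_P(1).$$
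Now $z+1/s=\alpha\,\mathbb E\phi_s(t)$ and $\operatorname{tr}Q=ps+\operatorname{tr}\Delta$. So the terms of $J_2$ in $\operatorname{tr}\Delta$ cancel, and the constant terms cancel by (15). What remains is
$$J_2=\varepsilon\,v^\top P\Sigma Pv+O(\varepsilon^2)+o_P(1).$$

Combining the two estimates with (14),
$$\varepsilon\,v^\top(H-zP_\perp-P\Sigma P)v\ge-c_1\varepsilon^2-o_P(1),$$
where $c_1$ depends only on $s,p,\alpha$. Divide by $\varepsilon$, let $N\to\infty$, and then let $\varepsilon\downarrow0$. This proves (13).

**Step 4: the student block.** Let $t_0=(\hat y-y)/(a+y)$ and $t_1=t_0+2\hat y/(a+y)$. Since $T\succeq t_0I$ and $\phi_s$ is increasing,
$$\Sigma_0\succeq\alpha\,\mathbb E[\hat y\,\phi_s(t_0)]\,P_0 .$$
For $Y\sim\chi^2_k/k$, integration by parts gives
$$\mathbb E[(Y-1)f(Y)]=\frac2k\,\mathbb E[Yf'(Y)].\tag{16}$$
Apply this to $\hat y$ and use the concavity of $\phi_s$ on $(-1,\infty)$:
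$$\mathbb E[\hat y\,\phi_s(t_0)]=\mathbb E\Big[\phi_s(t_0)+\frac{t_1-t_0}p\,\phi_s'(t_0)\Big]\ge\mathbb E\Big[\phi_s(t_0)+\frac{\phi_s(t_1)-\phi_s(t_0)}p\Big]=\mathbb E\phi_s(t).$$
Hence $\Sigma_0\succeq(z+1/s)P_0\succeq zP_0$. Together with (6) and (13), this proves (5). ∎

### A.3 The Outliers

Part 1 of Theorem 1 gives $h_k\le\lambda_-+o_P(1)$ for each fixed $k$. The kernel of $P_*$ has codimension $pp^*$. Restricting (5) to it and letting $s\uparrow s_-$ gives $h_{pp^*+1}\ge\lambda_--o_P(1)$, by the min–max principle. If $\alpha B(s_-)\le1$, then $\Xi\ge z$ on $(0,s_-]$, and (5) gives the same lower bound for $h_1$.

Now let $\alpha B(s_-)>1$. Taking $s=s_*$ in (5) gives $h_1\ge\lambda_*-o_P(1)$.

By Lemma 6, the function $\Xi(S(\zeta))-\zeta$ is analytic and real on $(-\infty,\lambda_-)$. Its only zero there is $\lambda_*$, where its derivative is $\Xi'(s_*)/z'(s_*)-1=-1/m^2$. So the restriction of $\nu$ to $(-\infty,\lambda_-)$ is $m^2\delta_{\lambda_*}$.

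Take a continuous $f$ that equals $1$ near $\lambda_*$ and is supported in an arbitrarily small neighbourhood of it. By (7), in probability,
$$\|P_*f(H)P_*-m^2P_*\|\to0.\tag{17}$$
With probability tending to one, $f(H)$ therefore has rank at least $pp^*$, so $H$ has at least $pp^*$ eigenvalues in that neighbourhood. Hence $h_1,\dots,h_{pp^*}\to\lambda_*$. This proves the eigenvalue statements of Theorem 1.

## B Computation of the Threshold and the Edge

**The threshold.** Put $D=a+sr+(1-s)y\ge a$, so that $\phi_s(t)=(r-y)/D$. Applying (16) to $y$ gives
$$B(s)=\frac{2s}{p^*}\,\mathbb E\frac{y(a+r)}{D^2},\qquad\text{so that}\qquad B(1)=\frac2{p^*}\,\mathbb E\frac1{a+r}.$$
The quantity $\alpha B(s_-)$ is continuous in $\alpha$, and
$$\alpha B(s_-)=\begin{cases}\alpha B(1),&\alpha\le\alpha_c,\\ B(s_-)/A(s_-),&\alpha\ge\alpha_c.\end{cases}\tag{18}$$
It tends to $0$ as $\alpha\to0$. It tends to $\infty$ as $\alpha\to\infty$, since then $s_-\to0$, while $B(s)\asymp s$ and $A(s)\asymp s^2$. Hence $0<\alpha_{\rm BBP}<\infty$, all large $\alpha$ are informative, and $\alpha B(s_-)=1$ at $\alpha_{\rm BBP}$.

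The equation $\alpha B(s)=1$ has at most one root in $(0,s_-]$. So $s_*\to s_-(\alpha_{\rm BBP})$ as $\alpha\downarrow\alpha_{\rm BBP}$ through informative values, and $\lambda_--\lambda_*\to0$.

If $A(1)<B(1)$, then (18) gives $\alpha_{\rm BBP}=1/B(1)<\alpha_c$. In this case $s_*\to1$, and (4) gives $m^2\to m_0^2$.

If $A(1)\ge B(1)$, then (18) gives $\alpha_{\rm BBP}\ge\alpha_c$, strictly so if $A(1)>B(1)$. In this case $\alpha A(s_*)\to1$, and (4) gives $m\to0$.

**Sharp edge.** For $\alpha>\alpha_c$, the function $z$ is analytic at $s_-$, with $z'(s_-)=0$ and $z''(s_-)=-\alpha A'(s_-)/s_-^2<0$. Its inverse branch with $s<s_-$ is an analytic function of $\sqrt{\lambda_--\zeta}$. By Lemma 6 and analytic continuation this branch is $S$, so
$$S(\zeta)=s_--\pi c_0\sqrt{\lambda_--\zeta}+O(|\zeta-\lambda_-|),\qquad c_0>0.$$
Stieltjes inversion gives the square-root law.

**Smooth edge.** For $\alpha<\alpha_c$, put $d=z'(1)=1-\alpha/\alpha_c>0$. The density of $1+t=(a+r)/(a+y)$ at $w\in(0,1)$ is
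$$F(w)=\mathbb E\Big[\frac{a+r}{w^2}\,f_y\Big(\frac{a+r}w-a\Big)\Big],\qquad f_y(y)\propto y^{p^*/2-1}e^{-p^*y/2}.$$
The essential infimum of $r$ is $0$, so $\log F(w)\sim-p^*a/(2w)$ as $w\downarrow0$. Extended by zero to $w\le0$, the function $F$ is smooth near $0$.

By (12) and the Plemelj formula, $z$ is then $C^1$ up to the real axis near $s=1$. Extend it to a $C^1$ map of a planar neighbourhood of $1$. Its differential at $1$ is multiplication by $d$, and as $\sigma+i\eta\to1$,
$$\operatorname{Im}z(\sigma+i\eta)=(d+o(1))\,\eta-\pi\alpha\,\sigma^{-2}F(1-1/\sigma).$$
The local inverse thus maps $\mathbb C_+$ into $\mathbb C_+$, so it extends $S$ continuously to the real axis near $\lambda_-$.

Write $S(\lambda)=\sigma+i\pi\rho(\lambda)$. As $\lambda\downarrow\lambda_-$, we get $\sigma-1\sim(\lambda-\lambda_-)/d$ and $\rho(\lambda)\sim(\alpha/d)F(1-1/\sigma)$. This completes the proof of Theorem 2. ∎

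**Infinite overparametrization limit.** As $p\to\infty$, $r\to1$ in $L^2$. Also $|\partial_r\phi_s(t)|\le(a+y)/a^2$, and $r$ is independent of $y$. Hence
$$\frac{B(s)-A(s)}s=\mathbb E\big[(1-y)\phi_s(t)-s\phi_s(t)^2\big]$$
converges, uniformly in $s\in(0,1]$, to its value at $r=1$. That value is
$$\mathbb E\frac{(1-y)^2(D-s)}{D^2}\ \ge\ a\,\mathbb E\frac{(1-y)^2}{(a+1+y)^2}>0 .$$
So $B>A$ on $(0,1]$ for large $p$. The transition is then discontinuous, and by (18) the informative set is $(1/B(1),\infty)$.

Finally, with $\kappa=2/p^*$ we have $\mathbb E(1-y)^2=\kappa$ and $\mathbb E[y(1-y)^2]=\kappa+2\kappa^2$. Therefore
$$B(1)\to\frac\kappa{a+1},\qquad A(1)\to\frac\kappa{(a+1)^2},\qquad C(1)\to\frac{\kappa+2\kappa^2}{(a+1)^2}.$$
These give the three limits in Theorem 3. ∎

## C The Overlap

Suppose $\alpha B(s_-)>1$, and let $V=(v_1,\dots,v_{pp^*})$. By Appendix A.3, the function $f$ in (17) satisfies $f(H)=VV^\top$ with probability tending to one. Let the columns of $U_*$ be an orthonormal basis of the range of $P_*$. The matrix $Y=U_*^\top V$ is square, and (17) says that $YY^\top\to m^2I$. Hence $V^\top P_*V=Y^\top Y\to m^2I$, which is (4).

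Suppose instead that $\alpha B(s_-)<1$. Testing (5) on $v_k$ gives
$$\big(\Xi(s)-z(s)\big)\,|P_*v_k|^2\le h_k-z(s)+o_P(1).$$
Let $N\to\infty$ and then $s\uparrow s_-$. The right side tends to $0$, while the coefficient on the left tends to $(1-\alpha B(s_-))/s_->0$. Hence $|P_*v_k|\to0$, which completes the proof of Theorem 1. ∎
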